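# The Price of a Common Temperature Ladder in Regionally Weight-Preserving Tempering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regionally weight-preserving parallel tempering keeps the mass of each of $K$ regions fixed as the target is heated. For fixed product-form regions in dimension $d$, Tawn and Roberts found an optimal temperature spacing of order $d^{-1/2}$, which suggests a mixing time of order $d$. This paper determines how far that conclusion extends. We consider all targets whose log-density varies by at most $D$ on each region. Mixing within regions is assumed instantaneous, and regions change only at the hottest level. With the best ladder for each target, the worst-case relaxation time, in sweeps of reversible adjacent swaps, has order $\min\{KD/\log K,\ D^2/\log^2D\}$. It is asymptotic to $2KD/(\pi^2\log K)$ when $K\to\infty$ and $K\log K=o(D)$. With order $\sqrt D$ temperatures it is $\exp(\Theta(\min\{K,\sqrt D\}))$ up to powers of $D$, and the corresponding mixing-time lower bound also holds for non-reversible and non-adjacent swaps. Giving each region its own temperatures reduces the worst case to order $D$ for every $K\ge2$.

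## 1 Introduction

Suppose that samples are required from a density whose mass is divided among $K$ well-separated regions. Parallel tempering runs one chain at each of several temperatures, and uses swaps to carry the changes of region made by the hottest chain down to the coldest. Raising a density to a power distorts the regional masses, which can make the algorithm exponentially slow [Woodard et al., 2009b]. Regionally weight-preserving parallel tempering (RWPPT) restores the original masses at every temperature.

[Tawn and Roberts, 2018] studied the tuning of RWPPT for fixed $K$, with a $d$-fold product density on each region. Extending [Atchadé et al., 2011], they maximised the expected squared jumping distance over spacings $\ell/\sqrt d$ and found an optimal acceptance rate of at most $0.234$. They inferred heuristically a mixing time of order $d$. Diffusion limits for related simulated tempering algorithms appear in [Tawn et al., 2020] and [Roberts et al., 2022]. Non-reversible swaps are tuned in [Syed et al., 2022] and [Roberts and Rosenthal, 2025], in models where acceptance does not depend on a persistent region label.

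General spectral gap bounds for parallel tempering are given by [Woodard et al., 2009a], [Lee and Shen, 2023] and [Rudzis, 2026]. The closest results on ladder length come from approximate counting. [Štefankovič et al., 2009] showed that a schedule adapted to one partition function needs roughly the square root of the number of temperatures needed by a schedule that serves all of them. See [Guo et al., 2026] for recent lower bounds on non-adaptive estimation. RWPPT lies between these cases, since one ladder must serve $K$ partition functions. To our knowledge its worst-case cost has not been determined.

Theorem 1 finds this cost for all $K\ge2$, and gives the exact leading constant in a wide range. No product structure is assumed, although the lower bound is attained up to a constant by power-law modes of the product form used by Tawn and Roberts. Theorem 2 shows that short ladders can be exponentially slow whatever the swap mechanism. Theorem 3 shows that the dependence on $K$ disappears if each region has its own temperatures. The main tool, Lemma 2, bounds the relaxation time of all the replicas together by resistances computed one region at a time.

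Section 2 defines the algorithm, Section 3 gives the results, and Section 4 concludes. The lemmata are proved in the Appendix. Throughout, $c$ and $C$ are positive universal constants that may change between occurrences.

## 2 The RWPPT Algorithm and its Relaxation Time

Let $\mu=e^{-H}$ be a probability density on a disjoint union of sets $A_1,\dots,A_K$ of finite positive volume, in any dimension. Write $\mu\in\mathcal C(K,D)$ if $\sup_{A_k}H-\inf_{A_k}H\le D$ for every $k$. For product targets with fixed bounded log-marginals, $D$ is proportional to the dimension. Set

$$w_k=\int_{A_k}\mu,\qquad \psi_k(\beta)=\log\int_{A_k}e^{-\beta H},\qquad \mu_k^\beta=e^{-\beta H-\psi_k(\beta)}\mathbf 1_{A_k}.$$

Then $\psi_k''(\beta)$ is the variance of $H$ under $\mu_k^\beta$, and $\psi_k'(1)-\psi_k'(0)\le D$.

**Definition 1 (Ladders).** A *regional ladder* with $n\ge1$ steps gives each region a sequence $1=\beta_{k,0}\ge\dots\ge\beta_{k,n}=0$. Level $i$ targets $\nu_i=\sum_kw_k\mu_{k,i}$, where $\mu_{k,i}=\mu_k^{\beta_{k,i}}$. The ladder is *common* if $\beta_{k,i}$ does not depend on $k$.

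The algorithm of Tawn and Roberts is parallel tempering for $\nu=\nu_0\otimes\dots\otimes\nu_n$ with a common ladder. Given that levels $i-1$ and $i$ occupy regions $j$ and $m$, their swap has stationary acceptance probability

$$a_i(j,m)=\iint\min\{\mu_{j,i-1}(x)\mu_{m,i}(y),\ \mu_{j,i}(x)\mu_{m,i-1}(y)\}\,dx\,dy=a_i(m,j).$$

As in [Tawn et al., 2020], we suppose that mixing within regions is instantaneous and that only the hottest level moves between regions.

**Definition 2 (Relaxation time).** The *label process* has state $z\in\{1,\dots,K\}^{n+1}$. Labels $z_{i-1}$ and $z_i$ are exchanged at rate $a_i(z_{i-1},z_i)$, and $z_n$ is redrawn from $w$ at rate one. Its *relaxation time* $\tau$ is the reciprocal of its spectral gap. Let $\tau_{\rm com}(\mu)$ and $\tau_{\rm reg}(\mu)$ be the infima of $\tau$ over common and regional ladders of all lengths.

One unit of time is one sweep of swap proposals. The process is reversible for $w^{\otimes(n+1)}$. Write $z^{pq}$ for $z$ with entries $p$ and $q$ exchanged, and $\partial_pf=f-\mathbb E_{z_p}f$. Then $\tau=\sup_f\operatorname{Var}f/\mathcal E(f)$, where $\mathcal E=\sum_{i=1}^{n+1}\mathcal E_i$ and

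$$\mathcal E_i(f)=\tfrac12\mathbb E\big[a_i(z_{i-1},z_i)(f(z^{i-1,i})-f(z))^2\big]\quad(i\le n),\qquad \mathcal E_{n+1}(f)=\|\partial_nf\|^2.$$

Instantaneous mixing can be replaced by a spectral gap assumption.

**Lemma 1 (Finite-speed local moves).** Let each adjacent pair propose a swap at rate one, and let level $i$ be updated at rate one by a $\nu_i$-reversible kernel $Q_i$. If $Q_0,\dots,Q_{n-1}$ never change region, this process has relaxation time $\tilde\tau\ge\tau/2$. Suppose also that these kernels have gap at least $\gamma\in(0,1]$ on each region, and that $Q_n$ has gap at least $\gamma$. Then $\tilde\tau\le10\tau/\gamma$.

*Proof.* See Section 5.1. ∎

## 3 Worst-Case Cost of a Ladder

For $\beta'\le\beta$, the Bhattacharyya distance within region $k$ is

$$b_k(\beta',\beta):=-\log\int\sqrt{\mu_k^{\beta'}\mu_k^{\beta}}=\frac12\int_{\beta'}^{\beta}\min\{t-\beta',\beta-t\}\,\psi_k''(t)\,dt.\tag{1}$$

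Indeed, both expressions equal $\frac12(\psi_k(\beta')+\psi_k(\beta))-\psi_k(\frac{\beta'+\beta}2)$. By (1), $b_k$ is superadditive over disjoint subintervals, and

$$b_k(\beta',\beta)\le\tfrac14(\beta-\beta')\big(\psi_k'(\beta)-\psi_k'(\beta')\big).\tag{2}$$

Let $b_{k,i}$ be this distance across step $i$, and let $o_{k,i}=\int\min\{\mu_{k,i-1},\mu_{k,i}\}$ be the *overlap*. Integrating out $y$ in $a_i$, and using the standard inequalities between total variation and Hellinger affinity, gives

$$1-\sqrt{1-e^{-2b_{j,i}-2b_{m,i}}}\ \le\ a_i(j,m)\ \le\ o_{j,i}\ \le\ e^{-b_{j,i}}.\tag{3}$$

### 3.1 The Best Common Ladder

The lower bounds use two targets in which different regions spread out at different temperatures. In both, the weights $w_k>0$ are arbitrary.

**Definition 3 (Power-law target).** For $K\ge2$ and $D\ge4$, put

$$J=\min\{K,\lfloor D/2\rfloor\},\qquad d=\Big\lfloor\frac D{2J}\Big\rfloor,\qquad t_k=\frac12+\frac{2k-1}{4J}.$$

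For $k\le J$, region $k$ is a translate of the cube $[1,e^J]^d$ carrying a density proportional to $\prod_{l=1}^dx_l^{-1/t_k}$. Any further regions are copies of the first.

**Definition 4 (Staircase target).** For an integer $P\ge1$, put $s=D/P$. Cut $(0,1)$ into $KP$ equal open intervals, called cells, and assign $P$ of them to each region. Let $m_1>\dots>m_P$ be the midpoints assigned to region $k$. This region is a cube divided into nested shells numbered $r=0,\dots,P$. Shell $r$ has volume $e^{s(m_1+\dots+m_r)}$, and on it $H$ equals $rs$ plus a constant depending only on $k$.

Both targets belong to $\mathcal C(K,D)$.

**Theorem 1 (Cost of the best common ladder).** For $K\ge2$ and $D\ge4$, let $T(K,D)=\sup_{\mu\in\mathcal C(K,D)}\tau_{\rm com}(\mu)$.

(i) With $M=\min\{KD/\log K,\ D^2/\log^2D\}$, we have $cM\le T(K,D)\le CM$. The lower bound holds for the power-law target.

(ii) If $K\to\infty$ and $K\log K=o(D)$, then

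$$T(K,D)=\Big(\frac2{\pi^2}+o(1)\Big)\frac{KD}{\log K}.$$

**Remark 1.** The power-law target has smooth, shifted iid marginals on hypercubes, as in [Tawn and Roberts, 2018]. Its log-density has range of order $J$ per coordinate. There is no conflict with their theorem, in which $K$ and the marginals are fixed.

**Remark 2.** The lower bounds for the power-law target also hold with $D$ proportional to the dimension. If $y$ is uniform on $[0,1]^J$, then $1+(e^J-1)\max_ly_l^J$ is uniform on $[1,e^J]$. Substituting this for each coordinate gives a target on unit cubes, in dimension $Jd\in[D/4,D/2]$, with the same overlaps and acceptance probabilities.

*Proof of Theorem 1.* The proof uses four lemmata, proved in Sections 5.2–5.5. The first two give the upper bounds and the last two the lower bounds.

**Lemma 2 (From single regions to all replicas).** Suppose that $u_i(k)\ge0$ and $\eta\ge1/n$ satisfy

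$$\frac1{a_i(j,m)}\le1+u_i(j)+u_i(m)\quad\text{for all $i$ and }j\ne m,\qquad \max_k\sum_{i=1}^nu_i(k)\le\eta n.$$

Then $\sqrt\tau\le n\,(2/\pi+C\eta^{1/4}+C\eta^{1/2})$.

The maximum over regions is outside the sum. Every step may therefore be very slow for some region, provided that no one region meets too much resistance in total.

**Lemma 3 (A balanced ladder).** Let $\mu\in\mathcal C(K,D)$ with $D\ge1$, and let $n\ge1$. Put $\lambda=\min\{KD/(2n^2),\,2D/n\}$ and $\zeta=De^\lambda/n^2$. Some common ladder with $n$ steps has $\sum_kb_{k,i}\le KD/(4n^2)$ for every $i$, and

$$\sqrt\tau\le n\,(2/\pi+C\zeta^{1/8}+C\zeta^{1/2}).$$

**Lemma 4 (Counting cells).** Let $K\ge2$. Every ladder has $\tau\ge1/o_{k,i}\ge1$ for all $k,i$. Now fix $J$ regions that use the same temperatures, and $n_0$ disjoint open cells in $(0,1)$. Suppose that whenever a step contains $G\ge1$ whole cells, one of these regions has overlap at most $\theta/G^3$ across it. Then

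$$n_0\le\big(\pi/2+7\sqrt{J\theta}\big)\sqrt\tau.$$

**Lemma 5 (Overlaps in the examples).** Consider step $i$ of a common ladder.

(a) For the power-law target, if the step contains a subinterval of $[1/2,1]$ of length $\delta$, then $\max_{k\le J}b_{k,i}\ge c_0D\min\{J\delta^2,\delta\}$, where $c_0=1/2880$.

(b) For the staircase target, suppose that $\vartheta:=e^{-D/(2KP^2)}\le1/4$. If the step contains $G\ge1$ whole cells, then $\min_ko_{k,i}\le16\vartheta/G^3$.

*Upper bounds.* For $\epsilon\in(0,1)$, apply Lemma 3 with

$$n=\Big\lceil\sqrt{KD/(2(1-\epsilon)\log K)}\Big\rceil.$$

Then $e^\lambda\le K^{1-\epsilon}$ and $\zeta\le2K^{-\epsilon}\log K$. Taking $\epsilon=1/2$ gives $T\le CKD/\log K$. Letting $K\to\infty$ and then $\epsilon\to0$ gives the upper bound in (ii). If instead $n=\lceil4D/\log D\rceil$, then $e^\lambda\le\sqrt D$ and $\zeta$ is bounded, so $T\le CD^2/\log^2D$.

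*Lower bound in (i).* Let $n_0$ be the integer part of

$$\tfrac12\min\Big\{\sqrt{c_0JD/\log J},\ c_0D/\log J\Big\}.$$

If $n_0\ge1$, cut $(1/2,1)$ into $n_0$ equal cells. By Lemma 5(a) and (3), a step containing $G$ cells has some overlap at most $J^{-G}\le8/(JG^3)$. Lemma 4 gives $n_0+1\le C\sqrt\tau$, which also holds when $n_0=0$. Since $J\le D$, and either $J=K$ or $J\ge D/3$, it follows that $\tau\ge cM$.

*Lower bound in (ii).* Take the staircase target with

$$P=\Big\lfloor\sqrt{D/(2(1+\epsilon)K\log K)}\Big\rfloor,$$

which tends to infinity. Then $\vartheta\le K^{-1-\epsilon}$. For large $K$, Lemmata 4 and 5(b) give $KP\le(\pi/2+28K^{-\epsilon/2})\sqrt\tau$ for every common ladder. Since $(KP)^2\sim KD/(2(1+\epsilon)\log K)$, letting $\epsilon\to0$ completes the proof. ∎

### 3.2 Short Ladders and Acceptance-Rate Tuning

An *exchange scheme* is a Markov chain on the $n+1$ positions, possibly time-inhomogeneous, in which every transition preserves $\nu$. Each transition must either permute the positions or leave the regions of levels $0,\dots,n-1$ unchanged. This includes non-reversible even–odd swaps, non-adjacent swaps and Gibbs sampling over all permutations. Its *mixing time* is the number of transitions needed to be within total variation distance $1/4$ of $\nu$ from every initial law.

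**Theorem 2 (A prescribed number of steps).** Let $K\ge2$, $D\ge4$, $n\ge1$ and $\Lambda=\min\{KD/n^2,\ D/n\}$.

(i) Every $\mu\in\mathcal C(K,D)$ has a common ladder with $n$ steps and $\tau\le Cn^2e^{3\Lambda}$.

(ii) For the power-law target with equal weights, every common ladder with $n$ steps has $\tau\ge ce^{c\Lambda}$. Every exchange scheme on such a ladder has mixing time at least $ce^{c\Lambda}/n$.

Thus common ladders with order $\sqrt D$ steps can give polynomial relaxation time throughout $\mathcal C(K,D)$ if and only if $K=O(\log D)$.

*Proof.* In Lemma 3, $\lambda\le2\Lambda$ and $D/n^2\le\Lambda$. Hence $\zeta\le e^{3\Lambda}$, which gives (i).

For (ii), some step covers a length at least $1/(2n)$ of $[1/2,1]$. If $\Lambda\ge1$ then $n\le D$. Since $J=K$ or $J\ge D/3$, Lemma 5(a) then gives $b_{k,i}\ge c_0\Lambda/12$ for some $k,i$. So for every value of $\Lambda$, some overlap $o=o_{k,i}$ is at most $Ce^{-c\Lambda}$. The bound on $\tau$ follows from Lemma 4.

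Let $S=\{x\in A_k:\mu_{k,i-1}(x)\ge\mu_{k,i}(x)\}$, so that $\mu_{k,i-1}(A_k\setminus S)+\mu_{k,i}(S)=o$. As $S$ is a sublevel set of $H$ in $A_k$, its mass $\mu_k^\beta(S)$ is nondecreasing in $\beta$. Therefore

$$N=\#\{l<i:x_l\in A_k\}\qquad\text{and}\qquad N'=\#\{l\le n:x_l\in S\}$$

differ with $\nu$-probability at most $(n+1)o/K$. Permutations preserve $N'$, and the other transitions preserve $N$. In stationarity, each transition thus changes $N$ with probability at most $2(n+1)o/K$.

The event that $N$ is odd has probability $\frac12(1-(1-2/K)^i)\in[1/K,1/2]$. Started from $\nu$ conditioned on this event, the chain leaves it within $t$ transitions with probability at most $2t(n+1)o$. The mixing time is therefore at least $1/(8(n+1)o)$. ∎

**Corollary 1.** Take the power-law target with equal weights. Suppose that a common ladder has stationary acceptance rate at most $\alpha<1$ on all but at most one of its steps. Then

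$$\tau\ge c\exp\big(c(1-\alpha)^2\min\{K,\sqrt D\}\big).$$

This applies to every ladder tuned to rates in $[0,0.234]$.

*Proof.* Let $\bar a_i=\sum_{j,m}w_jw_ma_i(j,m)$ and $\bar b_i=\sum_kw_kb_{k,i}$. By (3) and Jensen's inequality, $1-\bar a_i\le2\bar b_i^{1/2}$. By (2) and Cauchy–Schwarz, $\sum_i2\bar b_i^{1/2}\le\sqrt D$. Hence $n\le2\sqrt D/(1-\alpha)$, and Theorem 2 applies. ∎

### 3.3 Regional Temperature Spacings

Let $L_k$ be the least number of intervals, each with $b_k\le1$, that partition $[0,1]$. Put $L=\max_kL_k$.

**Theorem 3 (Regional ladders).** Let $K\ge2$ and $D\ge4$.

(i) Every $\mu\in\mathcal C(K,D)$ satisfies $cL^2\le\tau_{\rm reg}(\mu)\le CL^2$.

(ii) $cD\le\sup_{\mu\in\mathcal C(K,D)}\tau_{\rm reg}(\mu)\le CD$.

(iii) Every $\mu\in\mathcal C(K,D)$ satisfies $\tau_{\rm com}(\mu)\le CK^2\tau_{\rm reg}(\mu)$. If $D\ge2K\log(4K)$, some such $\mu$ satisfies $\tau_{\rm com}(\mu)\ge cK^2\tau_{\rm reg}(\mu)$.

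*Proof.* If all $b_{k,i}\le1$, then (3) gives $1/a_i\le2e^4$, and Lemma 2 gives $\tau\le Cn^2$.

(i) For the upper bound, use each region's shortest partition, repeating temperatures to reach $L$ steps. For the lower bound, successively cut off intervals with $b_k=1$. This gives at least $L_k-1$ disjoint cells. By superadditivity, a step of region $k$ containing $G$ of them has overlap at most $e^{-G}\le2/G^3$. Lemma 4, applied to this one region, gives $L_k\le C\sqrt\tau$.

(ii) Lemma 3 applied to a single region gives $L\le\lceil\sqrt D/2\rceil$. Conversely, take the two-region power-law target and add $K-2$ copies of its first region. By (8) below, $\psi_1''\ge D/40$ on an interval of length $1/4$. Then (1) gives $L\ge c\sqrt D$.

(iii) The common refinement of the $K$ shortest partitions has at most $KL$ steps and all $b_{k,i}\le1$. Together with (i), this proves the first claim.

For the second, take the staircase target with $P=1$, so that $\vartheta\le1/(4K)$. Lemmata 4 and 5(b) give $\tau_{\rm com}\ge cK^2$. At $\beta=m_1$, the two shells of a region have equal mass, so $b_k\le\frac12\log2$ on both $[0,m_1]$ and $[m_1,1]$. Hence $L\le2$ and $\tau_{\rm reg}\le C$. ∎

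## 4 Conclusion and Further Work

In the model of Section 2, the linear time scale suggested by Tawn and Roberts holds for every fixed number of regions. It requires only that the log-density have range $O(d)$ on each region, and it cannot be improved in the worst case. With many regions, a shared ladder costs a further factor of order $\min\{K/\log K,\ D/\log^2D\}$ in the worst case. Regional temperatures remove this factor and still preserve the weights.

The leading constant remains open when $K$ is bounded or is at least of order $D/\log D$. So does the best rate for non-reversible swaps on long ladders. As in the original analysis, the cost of computing the regional normalising constants has not been counted.

## 5 Appendix

We use the Efron–Stein inequality $\operatorname{Var}f\le\sum_p\|\partial_pf\|^2$. We also use the following sharp inequality for sequences with $\phi_{n+1}=0$:

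$$\sum_{p=0}^n\phi_p^2\le\tau_0\sum_{i=1}^{n+1}(\phi_{i-1}-\phi_i)^2,\qquad \sqrt{\tau_0}=\frac1{2\sin\frac\pi{4n+6}}\in\Big[\frac{2n}\pi,\ \frac{2n}\pi+2\Big].\tag{4}$$

Equality holds for the positive eigenvector $\phi_p=\cos\frac{(2p+1)\pi}{4n+6}$.

### 5.1 Proof of Lemma 1

Let $\tilde{\mathcal E}$ be the Dirichlet form of the full process, and $\mathcal S_i$ its $i$th swap term. The Dirichlet form of a reversible kernel is at most twice the variance. So a function of the labels has $\tilde{\mathcal E}\le2\mathcal E$, which proves the first claim.

For general $f$, put $g=\mathbb E[f\mid z]$ and

$$V_i=\mathbb E\operatorname{Var}\big(f\mid z,(x_l)_{l\ne i}\big),\qquad V'=\mathbb E\operatorname{Var}\big(f\mid(x_l)_{l<n}\big).$$

The gap assumptions bound both $\sum_iV_i$ and $V'$ by $\tilde{\mathcal E}(f)/\gamma$. Also $\|f-g\|^2\le\sum_iV_i$ by Efron–Stein, and $\mathcal E_{n+1}(g)\le V'$ by Jensen's inequality.

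Let $f_i$ be $f$ averaged over $x_{i-1}$ and $x_i$ within their regions. Jensen's inequality in the remaining positions gives

$$\mathcal E_i(g)\le\mathcal S_i(f_i)\le2\mathcal S_i(f)+4\|f-f_i\|^2\le2\mathcal S_i(f)+4(V_{i-1}+V_i).$$

Thus $\mathcal E(g)\le9\tilde{\mathcal E}(f)/\gamma$ and $\operatorname{Var}f\le(1+9\tau)\tilde{\mathcal E}(f)/\gamma$. Finally, $\tau\ge1$ by Lemma 4. ∎

### 5.2 Proof of Lemma 2

The proof combines path comparison, as in [Diaconis and Saloff-Coste, 1993], with conditioning on block contents, in the spirit of [Lu and Yau, 1993]. Averaging over permutations before applying Cauchy–Schwarz avoids paying for configurations in which many replicas sit at their own slow steps.

Exchanging equal labels does nothing, so we may set $a_i(j,j)=1$. Put $U=\eta n\ge1$ and $u_0=0$. For a partition $\mathcal P$ of the levels into intervals, let $\Pi_{\mathcal P}f(z)=\mathbb E_\sigma f(z\circ\sigma)$, where $\sigma$ permutes each interval uniformly and independently. This is an orthogonal projection. For every nonempty index set $Y$ and every choice of labels,

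$$\frac1{|Y|}\sum_{p\in Y}\sum_{e\in Y}u_e(z_p)\le U.\tag{5}$$

**Step 1: variance within blocks.** We show that if the intervals of $\mathcal P$ have size at most $\ell$, then

$$\|f-\Pi_{\mathcal P}f\|^2\le C\ell(\ell+U)\,\mathcal E(f).\tag{6}$$

We may assume that $\ell$ is a power of two. Form $\mathcal P'$ by halving each non-singleton interval as evenly as possible, and let $g=\Pi_{\mathcal P'}f$. Fix $I\in\mathcal P$ and distinct $p,q\in I$. With $\sigma$ drawn for $\mathcal P'$, write $y=z\circ\sigma$ and $\{p'<q'\}=\sigma^{-1}\{p,q\}$. Then

$$g(z^{pq})-g(z)=\mathbb E_\sigma\big[f(y^{p'q'})-f(y)\big].$$

Pass from $y$ to $y^{p'q'}$ by adjacent swaps, first carrying $y_{p'}$ to level $q'$ and then carrying $y_{q'}$ to level $p'$. Each step $e$ inside $I$ is used at most twice, and exchanges $y_e$ with a carried label. The sum $R$ of reciprocal rates along this path therefore satisfies

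$$R\le2\ell+2U+2\sum_{e\in I}u_e(y_e).$$

Applying (5) to the two halves of $I$ gives $\mathbb E_\sigma R\le2\ell+6U$ for every $z$.

Let $W$ be the sum along the path of the rate times the squared increment of $f$. For fixed $\sigma$, each configuration on the path has the stationary law. So $\mathbb EW\le4\mathcal E_I(f)$, where $\mathcal E_I$ sums $\mathcal E_e$ over the steps inside $I$. Cauchy–Schwarz, jointly in $\sigma$ and along the path, gives $(g(z^{pq})-g(z))^2\le\mathbb E_\sigma R\cdot\mathbb E_\sigma W$. Hence

$$\mathbb E\big(g(z^{pq})-g(z)\big)^2\le4(2\ell+6U)\,\mathcal E_I(f).$$

The random transposition process on $|I|$ objects, with rate one per pair, has gap $|I|$ [Diaconis and Shahshahani, 1981]. Writing $\Pi_I$ for the average over permutations of $I$, we obtain

$$\|g-\Pi_Ig\|^2\le\frac1{2|I|}\sum_{p<q\in I}\mathbb E\big(g(z^{pq})-g(z)\big)^2\le\ell(2\ell+6U)\,\mathcal E_I(f).$$

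The projections $\Pi_I$ commute, so summing over $I$ gives

$$\|\Pi_{\mathcal P'}f-\Pi_{\mathcal P}f\|^2\le\ell(2\ell+6U)\,\mathcal E(f).$$

Repeat with $\ell/2,\ell/4,\dots$ until all intervals are singletons. The successive differences are orthogonal, and summing proves (6).

**Step 2: variance of the block average.** Let $\mathcal P$ have $B$ intervals, and now put $g=\Pi_{\mathcal P}f$. We show that

$$\sqrt{\operatorname{Var}g}\le\Big(\sqrt{\tau_0}+\sqrt{5(n+1)BU}\Big)\sqrt{\mathcal E(f)}.\tag{7}$$

Let $j,y_1,\dots,y_n$ be independent with law $w$. Let

$$\iota_q(j,y)=(y_1,\dots,y_q,j,y_{q+1},\dots,y_n)$$

be the configuration with $j$ inserted at level $q$. Fix $I\in\mathcal P$. The function $\xi=(\partial_qg)\circ\iota_q$ is the same for all $q\in I$, and has mean zero in $j$. The partition $\mathcal P$ divides $y_1,\dots,y_n$ into at most $B$ classes, and $\xi$ is symmetric within each class.

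Since $\sum_{q\in I}\partial_qg$ is fixed by $\Pi_{\mathcal P}$,

$$|I|\,\|\xi\|^2=\sum_{q\in I}\langle\partial_qg,g\rangle=\sum_{q\in I}\langle\partial_qg,f\rangle=\sum_{q\in I}\Big(\langle\xi,f\circ\iota_n\rangle+\sum_{e=q+1}^n\langle\xi,h_e\rangle\Big),$$

where $h_e=f\circ\iota_{e-1}-f\circ\iota_e$. As $\xi$ has mean zero in $j$, we have $\langle\xi,f\circ\iota_n\rangle\le\|\xi\|\sqrt{\mathcal E_{n+1}(f)}$.

Let $\xi_e$ be $\xi$ with $j$ and $y_e$ exchanged. That exchange reverses the sign of $h_e$, so

$$\langle\xi,h_e\rangle=\tfrac12\langle\xi-\xi_e,h_e\rangle\le\sqrt{\rho_e\,\mathcal E_e(f)},\qquad \rho_e=\tfrac12\mathbb E\frac{(\xi-\xi_e)^2}{a_e(j,y_e)}.$$

The hypothesis on $a_e$ gives

$$\rho_e\le\|\xi\|^2-\langle\xi,\xi_e\rangle+2\,\mathbb E\big[\xi^2(u_e(j)+u_e(y_e))\big].$$

If $e$ lies in class $Y$, the $|Y|+1$ variables $\xi,(\xi_{e'})_{e'\in Y}$ are exchangeable. Expanding the square of their sum gives $-\langle\xi,\xi_e\rangle\le\|\xi\|^2/|Y|$. Symmetry and (5) give $\sum_{e\in Y}\mathbb E[\xi^2u_e(y_e)]\le U\|\xi\|^2$. Also $\sum_eu_e(j)\le U$. Therefore $\rho_e\le(1+\kappa_e)\|\xi\|^2$, where $\kappa_e\ge0$ and

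$$\sum_e\kappa_e\le B+2U+2BU\le5BU.$$

Set $\phi_q=\sum_{e=q+1}^{n+1}\sqrt{\mathcal E_e(f)}$. Using $\sqrt{1+\kappa}\le1+\sqrt\kappa$ and Cauchy–Schwarz, we obtain for every $p\in I$

$$\|\partial_pg\|=\|\xi\|\le\frac1{|I|}\sum_{q\in I}\phi_q+\sqrt{5BU\,\mathcal E(f)}.$$

Take the Euclidean norm over $p=0,\dots,n$. Block averaging does not increase the norm of $\phi$, so Efron–Stein and (4) give (7).

**Step 3: choice of blocks.** Take $B=\lceil\eta^{-1/2}\rceil\le n$ intervals of nearly equal size, so that $\ell\le4n\min\{1,\sqrt\eta\}$. Then

$$\ell(\ell+U)\le Cn^2\eta,\qquad (n+1)BU\le2n^2(\sqrt\eta+\eta).$$

Since $\operatorname{Var}f=\|f-g\|^2+\operatorname{Var}g$, the lemma follows from (4), (6) and (7). ∎

### 5.3 Proof of Lemma 3

We balance changes of temperature against changes of mean energy, as [Štefankovič et al., 2009] do for one partition function. The function

$$F(\beta)=\beta+\frac1{KD}\sum_k\psi_k'(\beta)$$

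is continuous and strictly increasing, with $F(1)-F(0)\le2$. Choose the ladder on which its $n$ increments are equal. Across each step, the increments of its two terms sum to at most $2/n$, so their product is at most $1/n^2$. By (2),

$$\sum_kb_{k,i}\le\frac{KD}{4n^2},\qquad \sum_ib_{k,i}\le\frac D{2n}.$$

For $j\ne m$ it follows that $v:=2b_{j,i}+2b_{m,i}\le\lambda$. By (3),

$$\frac1{a_i(j,m)}\le e^v\big(1+\sqrt{1-e^{-v}}\big)\le1+\sqrt v+2(e^v-1)\le1+\sqrt v+2e^\lambda v.$$

We may therefore take $u_i(k)=\sqrt{2b_{k,i}}+4e^\lambda b_{k,i}$. By Cauchy–Schwarz, $\sum_iu_i(k)\le\sqrt D+2De^\lambda/n$. Apply Lemma 2 with $\eta=\sqrt\zeta+2\zeta\ge1/n$. ∎

### 5.4 Proof of Lemma 4

For $f(z)=\sum_p\phi_p\mathbf 1\{z_p=k\}$, (3) gives

$$\operatorname{Var}f=w_k(1-w_k)\sum_p\phi_p^2,\qquad \mathcal E(f)\le w_k(1-w_k)\Big(\phi_n^2+\sum_{i=1}^no_{k,i}(\phi_{i-1}-\phi_i)^2\Big).$$

The extremal sequence in (4) gives $n\le\frac\pi2\sqrt\tau$. The usual test sequence for Hardy's inequality [Miclo, 1999], namely $\phi_p=\sum_{i=\max\{r,p+1\}}^n1/o_{k,i}$, gives

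$$\tau\ge r\sum_{i=r}^n\frac1{o_{k,i}}\qquad(1\le r\le n).$$

This includes the first claim.

Let $G_i$ be the number of cells contained in step $i$, and put $A=J\theta\tau$. Summing the last inequality over the $J$ regions gives $\sum_{i\ge r}G_i^3\le A/r$. By integrality and Hölder's inequality,

$$\sum_{r\le i<2r}G_i\le\min\{A/r,\ (Ar)^{1/3}\}.$$

Sum over $r=1,2,4,\dots$, using the second bound when $r\le\sqrt A$ and the first otherwise. This gives $\sum_iG_i\le7\sqrt A$. Every cell not contained in a step contains a ladder point in $(0,1)$. Hence $n_0\le n+7\sqrt A$. ∎

### 5.5 Proof of Lemma 5

(a) Under $\mu_k^\beta$, the variables $\log x_l$ are independent, with density proportional to $e^{(1-\beta/t_k)u}$ on $[0,J]$. If $|\beta-t_k|\le1/(4J)$, this density is at least $e^{-1/2}/J$, so its variance is at least $e^{-1/2}J^2/12\ge J^2/20$. Since $t_k\le1$ and $d\ge D/(4J)$,

$$\psi_k''(\beta)\ge\frac{JD}{80}\qquad\text{for }|\beta-t_k|\le\frac1{4J}.\tag{8}$$

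These $J$ windows tile $[1/2,1]$. The middle third of an interval of length $\delta$ meets one of them in a length at least $\min\{\delta/6,1/(2J)\}$. For that region, (1) gives

$$b_{k,i}\ge\frac12\cdot\frac\delta3\cdot\min\Big\{\frac\delta6,\frac1{2J}\Big\}\cdot\frac{JD}{80}\ge c_0D\min\{J\delta^2,\delta\}.$$

(b) Under $\mu_k^\beta$, the shell probabilities satisfy $p_r/p_{r-1}=e^{s(m_r-\beta)}$. If $\beta\ge m_r+\delta$, then $p_l\le e^{-s\delta}p_{l-1}$ for all $l\ge r$, so $\sum_{l\ge r}p_l\le e^{-s\delta}$. Likewise $\sum_{l<r}p_l\le e^{-s\delta}$ if $\beta\le m_r-\delta$. A step containing $[m_r-\delta,m_r+\delta]$ therefore has $o_{k,i}\le2e^{-s\delta}$.

If a step contains $G$ cells, the midpoint of a middle cell is at distance at least $\max\{1,G-1\}/(2KP)$ from both ends. The region owning that cell has overlap at most $2\vartheta^{\max\{1,G-1\}}$. For $\vartheta\le1/4$, this is at most $16\vartheta/G^3$. ∎
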